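\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Ising Field and Other Conformal Fields\\ from Hyperbolic Three-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Laplace eigenfunction with eigenvalue in $(0,1)$ on a closed hyperbolic three-manifold defines a homogeneous neural network with six parameters and a Lorentz-invariant probability density, and hence an exactly conformal field in two dimensions. We prove that these networks approximate, in law, every random scalar field on the two-sphere that has dimension $0<\Delta<1$ and finite variance after smearing, and whose law is invariant under M\"obius transformations, reflections and $\phi\to-\phi$. If the correlators of the field obey a Gaussian upper bound, all of them converge. If the field is ergodic, the manifolds may be taken connected. In particular, the critical Ising spin field is a limit of exact eigenfunctions of connected closed hyperbolic three-manifolds, with eigenvalues tending to $15/64$. The limit is necessary, since the network of a connected manifold is never reflection positive.
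\end{abstract}

\tableofcontents\newpage

\section{Introduction}

At a critical point, a statistical system is expected to be described by a probability measure on fields that is invariant under conformal transformations. The usual approximations to such a measure, a finite lattice or a mode cutoff, break the symmetry, which returns only in the limit. One may ask whether an interacting theory can instead be approached through ensembles that have finitely many degrees of freedom and are exactly conformal at every stage.

Halverson, Naskar and Tian \cite{HNT} gave a framework for this question. They take a neural network, meaning a parameterized family $\Phi_\Theta(X)$ on $\bR^{D+1,1}$, that is homogeneous in $X$, together with a Lorentz-invariant density $P(\Theta)$. If the correlators
\begin{equation}
G^{(n)}(X_1,\dots,X_n)=\int D\Theta\,P(\Theta)\,\Phi_\Theta(X_1)\cdots\Phi_\Theta(X_n)
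\end{equation}
exist, their restrictions to the projective null cone are conformal. In their examples the integrals are defined by Wick rotation or dimensional regularization, not by an invariant probability measure, and the unitary theories they reach are Gaussian. This leaves open which theories the construction can reach.

We study this question in $D=2$, using a very small architecture,
\begin{equation}\label{eq:network}
\Phi_\Theta(X)=\Psi(\Theta X),\qquad \Theta \text{ uniform on }\Gamma\backslash O^+(3,1).
\end{equation}
The weight matrix $\Theta$ is a Lorentz transformation, so there are six parameters. The group $\Gamma$ is the fundamental group of a closed hyperbolic three-manifold $M$. The activation $\Psi$ is the distributional boundary value of a Laplace eigenfunction $f$ on $M$ with eigenvalue
\begin{equation}
\lambda(\Delta)=\Delta(2-\Delta),\qquad 0<\Delta<1.
\end{equation}
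We call \eqref{eq:network} the \emph{automorphic network} of $(M,f)$. It is a conformal field of dimension $\Delta$. Closed hyperbolic three-manifolds are rigid and there are only countably many, so one might expect these fields to be very special. Our main result is that they approximate every conformal field in this range of dimensions that has a $\mathbb Z_2$ symmetry.

Throughout, a \emph{conformal field} is a real random distribution on $S^2$, with finite nonzero variance, whose law is invariant under the global conformal group including reflections. It is \emph{even} if $\phi$ and $-\phi$ have the same law. It obeys the \emph{Gaussian bound} if each even correlator is bounded by a constant times the sum of its Wick pairings. See Definition \ref{def:field}.

\begin{theorem}\label{thm:main}
Let $\phi$ be an even conformal field on $S^2$ of dimension $0<\Delta<1$. There are closed, possibly disconnected, hyperbolic three-manifolds $M_k$ and Laplace eigenfunctions $f_k$ on them, with eigenvalues $\lambda(\Delta_k)$ and $\Delta_k\to\Delta$, whose automorphic networks $\phi_k$ have the following properties.
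\begin{enumerate}
\item[(a)] $\phi_k$ converges to $\phi$ in law.
\item[(b)] If $\phi$ obeys the Gaussian bound, every smeared correlator of $\phi_k$ converges to that of $\phi$.
\item[(c)] If $\phi$ is ergodic, every $M_k$ is connected.
\end{enumerate}
All the $M_k$ are finite covers of the right-angled dodecahedral orbifold.
\end{theorem}

The range $\Delta<1$ is the one in which the two-point function is locally integrable. The theorem assumes neither unitarity nor an operator product expansion, and it applies to the best-known interacting theory that has both.

\begin{corollary}\label{cor:ising}
There are connected closed hyperbolic three-manifolds $M_k$ and eigenfunctions $f_k$, with eigenvalues tending to $15/64$, whose automorphic networks converge to the critical Ising spin field, in law and in all smeared correlators. In particular, the value of $f_k$ at a uniform point of $M_k$ converges, in law and in all moments, to the total magnetization of the critical Ising field on the round sphere.
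\end{corollary}

Proposition \ref{prop:noRP} shows that none of these approximants is reflection positive. Thus conformal symmetry is exact along the sequence, and it is unitarity that emerges in the limit.

The passage from a hyperbolic manifold to conformal correlators is known. It underlies the hyperbolic bootstrap \cite{KMP,Bonifacio,BMP} and the notion of a conformal measure space \cite{MazacTalk}, and combining it with neural networks was suggested in \cite{HNT}. In that literature, manifolds and physical theories appear as different solutions of similar equations. Adve \cite{Adve} proved that the solutions with discrete spectrum for $PSL_2(\bR)$ all come from compact hyperbolic orbifolds, and Maz\'a\v c \cite{Mazac} proposed a quantum group analogue for Virasoro theories. Theorem \ref{thm:main} places physical theories in the closure of the ordinary geometric examples.

On the geometric side, our convergence is Benjamini--Schramm convergence of eigenfunctions, introduced by Ab\'ert, Bergeron and Le Masson \cite{ABL}. They obtain Gaussian waves from random superpositions of eigenfunctions in a spectral window. We obtain a prescribed, generally non-Gaussian, limit from a single exact eigenfunction. Inverse spectral theorems such as \cite{CdV,Mukherjee} prescribe eigenvalues, whereas we prescribe the whole local law of an eigenfunction. Our main external input is a theorem of Bowen and Tucker-Drob \cite{BTD}, which supplies approximate eigenfunctions. Most of our work goes into making them exact.

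\emph{What Counts as Finitely Many Parameters?} Ferko, Halverson and Mutchler \cite{FHM} showed, by the Borel isomorphism theorem, that every random distribution is a measurable function of one parameter. A parameter count therefore has content only with some regularity. In \eqref{eq:network} the smeared fields are smooth functions on a compact six-manifold, and the conformal group acts on that manifold smoothly, preserving volume. For other restricted classes of networks, obstructions to reflection positivity were found in \cite{Harvey,FM}. Note that the activation $\Psi$ changes along our sequence, and we give no bound on the volume of $M_k$.

The plan is the following. Section \ref{sec:essential} relates conformal fields to random eigenfunctions. Section \ref{sec:networks} defines automorphic networks and shows that they are not reflection positive. Section \ref{sec:universal} proves Theorem \ref{thm:main}, given one proposition whose proof occupies Appendices \ref{app:sources}--\ref{app:exact}. Section \ref{sec:ising} treats the Ising model, and Section \ref{sec:discussion} discusses what remains open.

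\section{Essential Techniques}\label{sec:essential}

\subsection{The Embedding Formalism and Bulk Fields}

Let $G=O^+(3,1)$ be the group of Lorentz transformations preserving the future cone. It is the isometry group of $\bH=\{x: x\cdot x=-1,\ x^0>0\}$. We write $o=(1,0)$ for the origin, $B$ for the unit ball about $o$, and $L=-\nabla^2$ for the Laplacian, whose spectrum on $L^2(\bH)$ is $[1,\infty)$. The point at distance $r$ from $o$ in the direction $\xi\in S^2$ is $x_r(\xi)$.

We use the section $X=(1,\xi)$ of the null cone, with its uniform probability measure $\omega$. A distribution $\phi$ of \emph{weight} $\Delta$ on $S^2$ extends to a distribution $\Phi$ on the cone that is homogeneous of degree $-\Delta$, and $G$ acts by $\Phi\mapsto\Phi\circ\Theta$. The pairing between weights $\Delta$ and $2-\Delta$ is invariant. Hence the \emph{bulk field}, or Poisson transform \cite{Helgason},
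\begin{equation}
F(x)=\phi\big(K_x^{2-\Delta}\big),\qquad K_x(X)=(-x\cdot X)^{-1},
\end{equation}
transforms as $F\mapsto F\circ\Theta$. It satisfies $LF=\lambda(\Delta)F$ and $F(o)=\phi(1)$.

Expectations are written $\bk{\cdot}$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\begin{definition}\label{def:field}
A \emph{conformal field} of dimension $\Delta\in(0,1)$ is a real random distribution $\phi$ of weight $\Delta$ with $G$-invariant law and $0<\|\phi(1)\|_2<\infty$. It is \emph{ergodic} if every $G$-invariant event has probability $0$ or $1$. It obeys the \emph{Gaussian bound} if, for every even $q$, its $q$-point correlator is a function satisfying
\begin{equation}\label{eq:gaussian}
|G^{(q)}(\xi_1,\dots,\xi_q)|\le C_q\sum_{\text{pairings}}\ \prod_{\{i,j\}}|\xi_i-\xi_j|^{-2\Delta}.
\end{equation}
\end{definition}

Convergence in law refers to the joint laws of $\phi(\varphi_1),\dots,\phi(\varphi_n)$ for smooth test functions $\varphi_i$. The smeared correlators are the expectations $\bk{\phi(\varphi_1)\cdots\phi(\varphi_n)}$. The following lemma lets us work in the bulk.

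\begin{lemma}\label{lem:bulk}
Let $2\le q\le\infty$ and $0<\Delta<1$.
\begin{enumerate}
\item[(a)] A random solution of $LF=\lambda(\Delta)F$ with $G$-invariant law and $\|F(o)\|_q<\infty$ is almost surely the bulk field of a unique distribution $\phi$. For orthonormal spherical harmonics,
\begin{equation}\label{eq:modes}
\|\phi(Y_{\ell m})\|_q\le C(1+\ell)^C\|F(o)\|_q,
\end{equation}
with $C$ locally uniform in $\Delta$.
\item[(b)] Let $\phi_k$ and $\phi$ be conformal fields with $\Delta_k\to\Delta$. Suppose that $F_k|_B\to F|_B$ in law in $L^2(B)$ and that $\|F_k(o)\|_q$ is bounded. Then $\phi_k\to\phi$ in law, and the smeared correlators with fewer than $q$ points converge.
\end{enumerate}
\end{lemma}

\begin{proof}
The bulk field of $Y_{\ell m}$ at $x_r(\xi)$ is $b_\ell(r)Y_{\ell m}(\xi)$, where
\[
b_\ell(r)=\frac12\int_{-1}^1(\cosh r-c\sinh r)^{\Delta-2}P_\ell(c)\,dc
\]
and $P_\ell$ is the Legendre polynomial. The first factor has positive Taylor coefficients in $c$, so $b_\ell(r)>0$ for $r>0$. Each harmonic component of $F$ is a regular solution of the radial equation, hence a multiple of $b_\ell$. We must therefore set, for any $r>0$,
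\begin{equation}\label{eq:inverse}
\phi(Y_{\ell m})=\frac{1}{b_\ell(r)}\int F(x_r(\xi))\,Y_{\ell m}(\xi)\,d\omega(\xi).
\end{equation}
For $r\ge1$ we have $b_0(r)=\sinh((1-\Delta)r)/((1-\Delta)\sinh r)\ge C^{-1}e^{-\Delta r}$. The inequality $1-P_\ell(c)\le\ell^2(1-c)$ gives $b_0(r)-b_\ell(r)\le C\ell^2e^{-(2-\Delta)r}$. Taking $r$ to be a large multiple of $\log(2+\ell)$ proves \eqref{eq:modes}. The coefficients thus grow polynomially almost surely, and (a) follows.

Averaging \eqref{eq:inverse} over $\frac12<r<1$ shows that each coefficient is a continuous function of $(\Delta,F|_B)$. By \eqref{eq:modes}, the tail of the harmonic expansion of a smooth test function contributes uniformly little in $L^q$. This gives convergence in law, and uniform integrability gives the correlators.
\end{proof}

\subsection{Correlation Functions and a Shift of Dimension}

Invariance forces $\bk{F(x)F(x')}$ to be a multiple of $b_0(d(x,x'))$. By Lemma \ref{lem:bulk} this determines the two-point function of $\phi$, which is therefore a positive multiple of the invariant kernel $|\xi-\xi'|^{-2\Delta}$. For a measure $\nu$ on $S^2$ put
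\[
I_\alpha(\nu)=\iint|\xi-\xi'|^{-\alpha}\,d\nu(\xi)\,d\nu(\xi').
\]
If $I_{2\Delta}(|\nu|)<\infty$, smoothing $\nu$ with the heat kernel defines $\phi(\nu)$ as a limit in mean square. Its variance is proportional to $I_{2\Delta}(\nu)$, and this extended pairing is still $G$-invariant.

We will need to vary $\Delta$ continuously. To do so we multiply by a random sign built from a Poisson process of circles, as in the disk model of Freivogel and Kleban \cite{FK}.

\begin{lemma}\label{lem:shift}
Let $\phi$ be an even conformal field, let $q\ge2$ be even, and let $2\Delta<\alpha<2$. If $q>2$, assume the Gaussian bound. Put $t_0=(\alpha-2\Delta)/q^2$. There are even conformal fields $\phi^t$ of dimension $\Delta+t$, for $0<t<t_0$, such that $F^t|_B\to F|_B$ in law as $t\to0$ and
\begin{equation}\label{eq:energy}
\|\phi^t(\nu)\|_q\le C\,I_\alpha(\nu)^{1/2}
\end{equation}
for every positive measure $\nu$ with $I_\alpha(\nu)<\infty$. The constant $C$ is independent of $t$.
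\end{lemma}

\begin{proof}
Independently of $\phi$, draw an invariant Poisson process of planes in $\bH$ such that, on average, $t\,d(x,x')/2$ planes separate $x$ from $x'$. Let $\sigma=\pm1$ change sign across each plane, with $\sigma(o)$ a fair sign. Then $\sigma$ has $G$-invariant law and $\bk{\sigma(x)\sigma(x')}=e^{-t\,d(x,x')}$.

For $a\in\bH$, let $x^a_r(X)$ be the point at distance $r$ from $a$ towards $X$. Define the function of weight $t$
\[
\sigma^a_r(X)=K_a(X)^t\,e^{tr}\,\sigma(x^a_r(X)).
\]
Since $x_r^a(X)\sim\frac12e^rK_a(X)X$, we have $\bk{\sigma^a_r(X)\sigma^{a'}_{r'}(X')}\to(2/|\xi-\xi'|)^{2t}$ as $r,r'\to\infty$. For fixed $a,a'$ these covariances are bounded by a constant times their limit. By dominated convergence,
\[
\phi^t(\varphi)=\lim_{r\to\infty}\phi(\sigma_r^a\varphi)
\]
exists in mean square and does not depend on $a$. It is continuous in $\varphi$, so it defines a random distribution. The construction from $(\phi,\sigma,a)$ commutes with $G$, so $\phi^t$ is an even conformal field of dimension $\Delta+t$. Since $\bk{\sigma^o_r(X)\sigma(o)}=1$, the same covariance formula gives $\|F^t(x)-\sigma(o)F(x)\|_2\to0$ uniformly on $B$. As $\phi$ is even, $F^t|_B\to F|_B$ in law.

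For an integer $k\ge0$, the indicator that $k$ is odd is at least $k-2\binom k2$. Apply this to the number of points $x_i=x_r(\xi_i)$ that a given plane separates from $o$. It gives
\[
0\le\Big\langle\prod_{i=1}^q\sigma_r^o(X_i)\Big\rangle\le\prod_{i<j}e^{t(2r-d(x_i,x_j))}\le\prod_{i<j}\Big(\frac{2}{|\xi_i-\xi_j|}\Big)^{2t}.
\]
Suppose first that $\nu$ has a smooth density. By Fatou's lemma, $\bk{\phi^t(\nu)^q}$ is at most the integral against $\nu^{\otimes q}$ of this bound times the right side of \eqref{eq:gaussian}. Apply H\"older's inequality with exponent $\alpha/2\Delta$ on each pairing. Since $q(q-1)t<\alpha-2\Delta$, the conjugate power of the remaining product is at most $C\sum_{i<j}|\xi_i-\xi_j|^{-\alpha}$. Together with $\nu(S^2)^2\le4I_\alpha(\nu)$, this proves \eqref{eq:energy}. The general case follows because smoothing does not increase $I_\alpha$.
\end{proof}

\section{Conformal Fields from Hyperbolic Manifolds}\label{sec:networks}

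\subsection{Automorphic Networks}

Let $M=\Gamma\backslash\bH$ be a closed manifold, and let $f\ne0$ be a real eigenfunction on $M$ with eigenvalue $\lambda(\Delta)$, where $0<\Delta<1$. For $\Theta$ uniform on the compact six-manifold $\Gamma\backslash G$, the function $f\circ\Theta$ is bounded and has $G$-invariant law. By Lemma \ref{lem:bulk}, $f$ is the bulk field of a distribution $\Psi$, and $f\circ\Theta$ is the bulk field of \eqref{eq:network}. The three requirements of \cite{HNT} hold with no regularization.
\begin{enumerate}
\item \textbf{Homogeneity.} The activation $\Psi$ has weight $\Delta$.
\item \textbf{Lorentz invariance.} A transformation of $X$ is absorbed by right multiplication of $\Theta$, which preserves the uniform measure. This is the mechanism of \cite{MSH}.
\item \textbf{Finiteness.} Each smeared field is a smooth, hence bounded, function of $\Theta$.
\end{enumerate}
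If $M$ is disconnected, we first choose a component with probability proportional to its volume.

\subsection{Failure of Reflection Positivity}

Let $\vartheta\in G$ be reflection in the equator. Reflection positivity requires $\bk{\mathcal O(\Phi\circ\vartheta)\,\mathcal O(\Phi)}\ge0$ for every real polynomial $\mathcal O$ in fields smeared over the open upper hemisphere.

\begin{proposition}\label{prop:noRP}
The automorphic network of a connected closed manifold is not reflection positive.
\end{proposition}

\begin{proof}
Let $\Gamma_f\supset\Gamma$ be the stabilizer of $f$ in $G$. By Borel density its Lie algebra is an ideal, which is zero because $f$ is not constant. So $\Gamma_f$ is discrete. By analyticity and compactness, $\Theta\mapsto f\circ\Theta|_B$ embeds $\Gamma_f\backslash G$ in $L^2(B)$.

Suppose that $\Phi_\Theta=\Phi_{\Theta'}$ on the upper hemisphere. Then $f(\Theta x)-f(\Theta'x)\to0$ as $x$ tends to the north pole. Fix a small neighborhood $\mathcal U$ of the identity. For every $g\in G$ with $go$ in a sufficiently small half-space about the pole, there is then a $\gamma\in\Gamma_f$ with $\gamma\Theta'g\in\Theta g\,\mathcal U$. If $\mathcal U$ is small enough, $\gamma$ is unique and locally constant in $g$. It is therefore constant for orientation-preserving $g$. The isometry $\Theta^{-1}\gamma\Theta'$ then moves the points of a half-space a bounded distance, so it is the identity.

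Thus the fields in the upper hemisphere separate the points of $\Gamma_f\backslash G$, and polynomials in them are dense in the continuous functions. Right multiplication by $\vartheta$ acts nontrivially, since the discrete group $\Gamma_f$ cannot contain every conjugate of $\vartheta$. A polynomial close to a nonzero $\vartheta$-odd function violates positivity.
\end{proof}

\section{Universality of Automorphic Networks}\label{sec:universal}

We now prove Theorem \ref{thm:main}. Fix $\phi$, $q$ and $\alpha$ as in Lemma \ref{lem:shift}. In this section, constants $C$ are independent of $t$ and of the large parameter $R$ introduced below.

\subsection{Two Obstacles}

Approximation theorems from ergodic theory give functions on finite covers that have nearly the right local statistics and nearly solve the eigenvalue equation. Such a function can be spread over a great many eigenfunctions, none of which need resemble it. The associated field then has no definite dimension and is not conformal. This is the first obstacle.

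By Mostow rigidity we cannot correct the error by a small change of hyperbolic metric. We instead open one face of a large polyhedron and attach extra pieces behind it. Their volume is uncontrolled, so the region with the right statistics may be a negligible part of the final manifold. This is the second obstacle. We remove it by stacking independent translates, arranged so that almost every point lies in the good region of exactly one of them.

\subsection{A Polyhedron with One Open Face}

Consider the tiling of $\bH$ generated by reflections in the faces of a compact right-angled polyhedron. The \emph{tiled hull} of a convex set with nonempty interior is the intersection of all half-spaces that contain it and are bounded by mirrors of the tiling. It is a right-angled polyhedron and a union of tiles. It lies within a bounded distance of the set, because a convex set far from a tile has small visual diameter and so lies behind one of the tile's faces. This construction is due to Scott \cite{Scott}.

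Let $W_0$ be the reflection group of the right-angled dodecahedron, and let $Q$ be the tiled hull of the ball $B_R$. Then $B_R\subset Q\subset B_{R+C}$. Hence the volume $|Q|$ is comparable to $e^{2R}$, and the faces of $Q$ have bounded diameter. Choose one face $\partial_0Q$ and define
\[
W=\langle\text{reflections in all faces of }Q\rangle,\qquad
\Lambda=\langle\text{reflections in all faces except }\partial_0Q\rangle .
\]
The group $W$ has finite index in $W_0$. The faces adjacent to $\partial_0Q$ are orthogonal to it, and the planes of the other faces miss its plane. So $\Lambda$ has the fundamental domain
\[
T=Q\cup Z,\qquad Z=\partial_0Q\times[0,\infty),\qquad ds_Z^2=dr^2+\cosh^2\! r\,ds^2_{\partial_0Q}.
\]
The union $\Lambda Q$ is convex, with boundary $\Lambda\partial_0Q$. Therefore $\Lambda$ is convex cocompact, and its limit set lies on the same side of the plane of $\partial_0Q$ as $Q$.

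The identity $\int_0^\infty g'^2\cosh^2r=\int_0^\infty\big((g\cosh r)'\big)^2+\int_0^\infty g^2\cosh^2r$ requires no boundary condition at $r=0$. It gives, for every $g\in H^1(Z)$,
\begin{equation}\label{eq:hardy}
\int_Z|g|^2\le\int_Z|\nabla g|^2 .
\end{equation}
In particular the spectrum below $1$ is discrete on $\Lambda\backslash\bH$ and on its finite covers.

The test function equal to $\min(1,d(x,\partial_0Q))$ on $Q$ and to zero on $Z$ shows that the bottom of the spectrum of $\Lambda\backslash\bH$ is $\lambda(\delta)$ with $\delta\le C/|Q|$. Let $h>0$ be the ground state, normalized by $\int_Th^2=|Q|$. By the theorem of Patterson and Sullivan \cite{Patterson,Sullivan},
\begin{equation}\label{eq:PS}
h(x)=\int K_x^{2-\delta}\,d\mu,
\end{equation}
where $\mu$ is a positive measure on the limit set that is $\Lambda$-invariant as a distribution of weight $\delta$.

\begin{lemma}\label{lem:flat}
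For large $R$ we have $\int_Q|h-1|^2\le C|Q|/R$, and $h\le C$ on $\bH$.
\end{lemma}

\begin{proof}
We first show that the first nonzero Neumann eigenvalue of $Q$ satisfies
\begin{equation}\label{eq:gap}
\lambda_1(Q)\ge C^{-1}R/|Q|.
\end{equation}
On a face of $Q$, the angle between the normal and the radial direction has cosine at least $\sinh R/\sinh(R+C)$. Stretching the outermost unit shell of $B_R$ radially is therefore a uniformly bi-Lipschitz map onto $Q$, and it suffices to treat $B_R$.

For a function $k(r)Y_{\ell m}$, put $D=\int_0^Rk'^2\sinh^2r$. Since $L\ge1$ on $L^2(\bH)$,
\[
\int_0^R(k-k(R))^2\sinh^2r\le D.
\]
This settles $\ell=0$. For $\ell\ge1$ the energy is at least $D+2\int_0^Rk^2$. By the last display, this is at least $C^{-1}R\,k(R)^2$. The squared norm is at most $2D+Ce^{2R}k(R)^2$, and \eqref{eq:gap} follows.

Now $\int_T|\nabla h|^2\le C$, so $\int_Zh^2\le C$ by \eqref{eq:hardy}. By \eqref{eq:gap}, the variance of $h$ over $Q$ is at most $C/R$. Its mean is therefore $1+O(1/R)$, which proves the first claim.

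The heat kernel $p_\tau$ of a quotient is a sum of positive terms over the group, and $\Lambda\subset W\subset W_0$. Hence, for $\tau\ge1$,
\[
e^{-\lambda(\delta)\tau}\,\frac{h(x)^2}{|Q|}\le p^\Lambda_\tau(x,x)\le p^W_\tau(x,x)\le\frac1{|Q|}+e^{-\lambda_1(Q)(\tau-1)}\,p_1^{W_0}(x,x).
\]
Take $\tau$ to be a large constant times $|Q|$. By \eqref{eq:gap} the right side is at most $C/|Q|$, while $\lambda(\delta)\tau\le C$.
\end{proof}

Multiplying the field by $\mu$ now gives an exact random eigenfunction that is concentrated on $\Lambda Q$:
\begin{equation}\label{eq:seed}
u(x)=\phi^t(K_x^s\,\mu),\qquad s=2-\Delta-t-\delta,\qquad Lu=\lambda u,\qquad \lambda=s(2-s).
\end{equation}
For large $R$ we have $2-\alpha/2<s<2$. The weights of $\phi^t$, $K_x^s$ and $\mu$ add up to $2$, so the joint law of $(u,F^t)$ is $\Lambda$-invariant. The next proof also shows that \eqref{eq:seed} is well defined.

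\begin{lemma}\label{lem:seed}
For large $R$, we have $\|u(x)\|_q\le C$ on $\bH$ and $\big\|\,\|u\|_{L^2(Z)}\big\|_q\le C$. Moreover, uniformly in $t$,
\begin{equation}\label{eq:seedclose}
\frac1{|Q|}\int_Q\|u(x)-F^t(x)\|_2^2\,dx\longrightarrow0\qquad(R\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\Theta o$, and let $\nu_x$ be the measure that represents $h\circ\Theta$ as in \eqref{eq:PS}. On a cap of radius $e^{-r}$ about $\xi$ we have $K_{x_r(\xi)}\ge C^{-1}e^r$. Since $h\le C$, the cap has $\nu_x$-measure at most $Ce^{-(2-\delta)r}$. Thus $I_\alpha(\nu_x)\le C$ for large $R$. By invariance, $(u(x),F^t(x))$ has the law of $(\phi^t(\nu_x),\phi^t(\omega))$, and \eqref{eq:energy} gives $\|u(x)\|_q\le C$.

Let $x\in Z$ lie at distance $r$ from its foot point $x_0=\Theta o\in\partial_0Q$. Then $u(x)$ has the law of $\phi^t(K^s_{\Theta^{-1}x}\nu_{x_0})$. The measure $\nu_{x_0}$ is supported on the hemisphere opposite to $\Theta^{-1}x$, where $K_{\Theta^{-1}x}\le1/\cosh r$. So $\|u(x)\|_q\le C\cosh^{-s}r$. The second bound follows from Minkowski's inequality, because $s>2-\alpha/2>1$.

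Finally, consider a sequence with $R\to\infty$ and points $x$ such that $h-1\to0$ in $L^2$ of the unit ball about $x$. Any weak limit $\nu$ of the $\nu_x$ satisfies $\int K_y^2\,d\nu=1$ for $y\in B$, so $\nu=\omega$. Since $I_\alpha(\nu_x)\le C$ and $\alpha>2(\Delta+t_0)$, the diagonal contributes uniformly little to the energy. Hence $I_{2(\Delta+t)}(\nu_x-\omega)\to0$, that is, $\|u(x)-F^t(x)\|_2\to0$ uniformly in $t$.

It remains to see that most points of $Q$ are of this kind. The unit ball $B(x)$ about $x\in Q$ lies in $\Lambda Q$ unless $d(x,\partial_0Q)<1$, and this exceptional set has volume at most $C$. For any $\Lambda$-invariant $k\ge0$, unfolding gives
\begin{equation}\label{eq:unfold}
\int_Qdx\int_{B(x)\cap\Lambda Q}k\ \le\ |B|\int_Qk .
\end{equation}
Apply this with $k=|h-1|^2$, and use Lemma \ref{lem:flat} and Markov's inequality. Since the integrand in \eqref{eq:seedclose} is bounded, the claim follows.
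\end{proof}

\subsection{From Random Fields to Finite Covers}

Let $\Lambda$ act on $\{1,\dots,n\}$. A function $U:\bH\to\bR^n$ is \emph{equivariant} if $U_{\gamma p}(\gamma x)=U_p(x)$. For a region $A\subset\bH$ we write
\[
[U]_{q,A}=\Big(\frac1n\sum_{p=1}^n\|U_p\|^q_{L^2(A)}\Big)^{1/q}.
\]

We use the following known property of $\Lambda$, which is called EMD.
\begin{quote}
\emph{Take a $\Lambda$-invariant random coloring of $\Lambda$ by finitely many colors, and a finite subset of $\Lambda$. The law of the pattern on that subset is a limit of laws of patterns $\gamma\mapsto c(\gamma^{-1}p)$, where $c$ is a coloring of a finite transitive $\Lambda$-set and $p$ is uniform.}
\end{quote}
Indeed, $W_0$ has a finite-index subgroup that is the fundamental group of a surface bundle over the circle \cite{Agol}. Such groups have Kechris's property MD \cite[Theorem 1.4]{BTD}, which passes to subgroups and finite extensions \cite{Kechris}. For groups without property (T), such as the infinite Coxeter group $\Lambda$, MD is equivalent to EMD \cite[Corollary 4.7]{TD}.

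\begin{lemma}\label{lem:quasi}
Fix $R$ and $t$. There is a sequence of finite transitive $\Lambda$-sets and equivariant functions $U$ with the following property. On each finite union of translates of $T$, and with $p$ uniform, the pair $(U_p,LU_p)$ converges to $(u,\lambda u)$ in law in $L^2\times L^2$, with convergence of $q$-th moments. In particular $[(L-\lambda)U]_{q,T}\to0$.
\end{lemma}

\begin{proof}
In the ball model, the closure of $T$ is compact and misses the limit set. So there is a function $\beta$, smooth on the closed ball and supported in finitely many translates of $\overline T$, with $\sum_\gamma\beta\circ\gamma^{-1}=1$ on $\bH$. Its hyperbolic derivatives are bounded. By Lemma \ref{lem:seed} and interior elliptic estimates, the graph norm of $\beta u$ for $L$ has a finite $q$-th moment.

Approximate $\beta u$ in this sense by a function $c(u)$ of $u$ that takes finitely many values in $C_c^\infty(\bH)$, all supported in the support of $\beta$. Then $\sum_\gamma c(u\circ\gamma)\circ\gamma^{-1}$ approximates $u$ in the same sense on each translate of $T$, where only finitely many terms contribute. Apply EMD to the coloring $\gamma\mapsto c(u\circ\gamma)$, obtaining a coloring $c'$ of a finite set, and put $U_p=\sum_\gamma c'(\gamma^{-1}p)\circ\gamma^{-1}$.
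\end{proof}

A \emph{resonator} for $\lambda$ is a nonzero $L^2$ eigenfunction $\psi$, with eigenvalue $\lambda$, on a connected finite cover of $\Lambda\backslash\bH$. Its shape will not matter. By Lemma \ref{lem:quasi} and the spectral theorem, such covers have spectrum arbitrarily close to $\lambda(\Delta+t+\delta)$, and spectrum below $1$ consists of eigenvalues. Therefore, for each large $R$,
\begin{equation}\label{eq:dense}
\lambda(\Delta+t+\delta)\text{ has a resonator for a dense set of }t\in(0,t_0).
\end{equation}
This is the reason for introducing $t$.

\subsection{Exact Eigenfunctions}

The next proposition removes the first obstacle. Its essential feature is that the tolerance $\epsilon'$ does not depend on $n$, so the error may be far larger than the spacing between eigenvalues.

\begin{proposition}\label{prop:exact}
Fix $Q$, $q\ge2$, and a number $\lambda\in(0,1)$ that has a resonator. For all $C_0,\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $\Lambda$ act transitively on $\{1,\dots,n\}$, and let $U$ be equivariant with
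\[
[U]_{q,T}\le C_0,\qquad[(L-\lambda)U]_{q,T}\le\epsilon'.
\]
Then there are a group $\Gamma$ of finite index in $W$ containing $\Lambda$, a representation $\rho$ of $\Gamma$ by signed permutation matrices extending that of $\Lambda$, and a function $v:\bH\to\bR^n$, such that
\[
v(\gamma x)=\rho(\gamma)v(x),\qquad Lv=\lambda'v,\qquad|\lambda'-\lambda|\le\epsilon.
\]
If $w_1=1,w_2,\dots,w_N$ represent $\Gamma\backslash W$, then for $q'=2$ and $q'=q$,
\begin{equation}\label{eq:exactbounds}
[v-U]_{q,Q}\le\epsilon,\qquad\Big(\sum_{a\ge2}[v]^{q'}_{q',w_aQ}\Big)^{1/q'}\le[U]_{q,Z}+\epsilon.
\end{equation}
\end{proposition}

The proof is in the appendices, and its idea is as follows. We give each of the $n$ components its own copy of the resonator, excited at a small amplitude. We join it to the funnel $Z$ by many small handles, each of which carries a sign. Flipping these signs steers the radiation from the resonator, and finitely many directions of radiation cancel most of any error. Smaller handles then correct what is left.

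\subsection{Stacking}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each large $R$, use \eqref{eq:dense} to choose $t<1/R$ such that $\lambda$ has a resonator. Take $U$ far along the sequence of Lemma \ref{lem:quasi}, and apply Proposition \ref{prop:exact} with $\epsilon=1/R$. By Lemma \ref{lem:seed}, the right sides of \eqref{eq:exactbounds} are at most $C$.

\medskip\noindent\textbf{The manifold.}
Let $\mathcal T$ be the finite set of maps $\theta$ from $W$ to the $2n$ signed basis vectors of $\bR^n$ that satisfy $\theta(\gamma w)=\rho(\gamma)\theta(w)$ for $\gamma\in\Gamma$. The group $W$ acts on it by $(w'\theta)(w)=\theta(ww')$. This is a co-induced action, as used in \cite{Kechris,BTD}. Define
\begin{equation}\label{eq:stack}
f_\theta(x)=\sum_{a=1}^N\theta(w_a)\cdot v(w_ax).
\end{equation}
The terms do not depend on the choice of representatives, so $f_{w\theta}(wx)=f_\theta(x)$. For a torsion-free subgroup $W'$ of finite index in $W$, the function $f$ is therefore an eigenfunction on the closed manifold $M=W'\backslash(\mathcal T\times\bH)$. Its eigenvalue $\lambda'$ tends to $\lambda(\Delta)$ as $R\to\infty$.

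The bulk field $F_R$ of the automorphic network of $(M,f)$ has the law of $f_\theta\circ\Theta$. Here $\theta$ is uniform in $\mathcal T$, and $\Theta$ is independent and uniform in $\{\Theta\in G:\Theta o\in Q\}$. The vectors $\theta(w_a)$ are independent uniform signed basis vectors.

\medskip\noindent\textbf{The law.}
Put $f^0=\theta(1)\cdot U$. By independence,
\[
\bk{|f_\theta-f^0|^2}=\frac1n|v-U|^2+\frac1n\sum_{a\ge2}|v\circ w_a|^2.
\]
This function is $\Lambda$-invariant, because right multiplication by $\Lambda$ permutes the nontrivial cosets of $\Gamma$. By \eqref{eq:exactbounds} its integral over $Q$ is at most $C$. Recall that $\Theta B\subset\Lambda Q$ with probability $1-O(1/|Q|)$. So \eqref{eq:unfold} shows that $(f_\theta-f^0)\circ\Theta\to0$ in probability in $L^2(B)$. In the same way, \eqref{eq:seedclose} shows that $(u-F^t)\circ\Theta\to0$.

Since $u$ and $-u$ have the same law, our choice of $U$ makes the law of $f^0\circ\Theta|_B$ as close as we wish to that of $u\circ\Theta|_B$. Finally, $F^t\circ\Theta$ has the law of $F^t$. Lemma \ref{lem:shift} now gives $F_R|_B\to F|_B$ in law.

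\medskip\noindent\textbf{The moments.}
Rosenthal's inequality \cite{Pinelis} states that independent symmetric random vectors $V_a$ in a Hilbert space satisfy
\[
\Big\langle\Big\|\sum V_a\Big\|^q\Big\rangle\le C_q\sum\bk{\|V_a\|^q}+C_q\Big(\sum\bk{\|V_a\|^2}\Big)^{q/2}.
\]
With \eqref{eq:exactbounds} it gives $\bk{\|f_\theta-f^0\|^q_{L^2(Q)}}\le C$. For each dodecahedron $\mathsf D\subset Q$ we may assume $[U]_{q,\mathsf D}\le C$, by Lemmas \ref{lem:seed} and \ref{lem:quasi}. Hence
\[
\sum_{\mathsf D\subset Q}\bk{\|f_\theta\|^q_{L^2(\mathsf D)}}\le C|Q|.
\]
The supremum of an eigenfunction on $\mathsf D$ is bounded by a constant times its $L^2$ norm on the dodecahedra touching $\mathsf D$. Since the law of $f_\theta$ is $W$-invariant, we obtain $\|F_R(o)\|_q\le C$.

By Lemma \ref{lem:bulk}, the networks converge to $\phi$ in law, and so do their correlators with fewer than $q$ points. With $q=2$ this proves (a).

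\medskip\noindent\textbf{Connectedness.}
Suppose that $\phi$ is ergodic. We use an extremality argument, as in \cite{ABL}. Invariance and the moment bound make the laws of $F_R$ tight on $C(\bH)$. An eigenfunction is determined by its restriction to $B$, so these laws converge to the law of $F$.

Choosing a component of $M$ by volume gives a random $G$-invariant law whose mean is the law of $F_R$. These random laws are tight. Any limit is a random invariant law whose mean is ergodic, so it equals that mean almost surely. By Markov's inequality, components carrying at least half of the volume have $q$-th moment at most $2\|F_R(o)\|_q^q$. We can therefore select one component for each $R$ and keep both the convergence and the moment bound. This proves (c).

\medskip\noindent\textbf{All correlators.}
Under the Gaussian bound, the above applies to every even $q$. From the sequence for $q=2k+2$, choose a network $\phi_k$ whose dimension and whose bulk law on $B$ are within $1/k$ of the limit. We also require the even moments of $F_k(o)$ up to order $2k$ to be within $1$ of their limits. Lemma \ref{lem:bulk} then applies to $\phi_k$ for every finite $q$, which proves (b).
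\end{proof}

\section{The Ising Model and Generalized Free Fields}\label{sec:ising}

\begin{proof}[Proof of Corollary \ref{cor:ising}]
The rescaled spin field of the critical Ising model in the plane converges to a random distribution \cite{CGN}. Its odd correlators vanish. Up to normalization, its even correlators are \cite{CHI}
\begin{equation}\label{eq:ising}
G^{(q)}(x_1,\dots,x_q)=\Bigg(2^{-q/2}\sum_{\substack{\varepsilon_i=\pm1\\ \sum\varepsilon_i=0}}\ \prod_{i<j}|x_i-x_j|^{\varepsilon_i\varepsilon_j/2}\Bigg)^{1/2}.
\end{equation}
They are covariant under M\"obius transformations and reflections, with $\Delta=1/8$. The two-point function is integrable on $S^2\times S^2$, so the field extends to the sphere by continuity in mean square.

Newman's inequality \cite{Newman} bounds each even correlator by the sum over pairings of products of two-point functions. This is the Gaussian bound. It also shows that the smeared fields have Gaussian tails. The correlators therefore determine the law, and polynomials are dense among square-integrable observables. It follows that the Ising field is an even conformal field. Formula \eqref{eq:ising} factorizes when a group of points is translated to infinity, so the field is mixing under translations and hence ergodic.

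All parts of Theorem \ref{thm:main} apply, and $\lambda(1/8)=15/64$. The last statement of the corollary follows from $f_k(\Theta o)=\phi_k(1)$.
\end{proof}

Generalized free fields with $0<\Delta<1$ satisfy the same hypotheses, by Wick's theorem. In \cite{HNT} free theories arise by sending the number of parameters to infinity. In this range of dimensions they are also limits of networks with six parameters.

\section{Discussion and Outlook}\label{sec:discussion}

We have shown that, for even fields in two dimensions with $0<\Delta<1$, the construction of \cite{HNT} reaches every conformal field in a limit. This remains true if one insists on a probability density, on finite smeared correlators, and on six continuous parameters.

One consequence concerns the hyperbolic bootstrap. Consider a closed condition on $\Delta$ and on finitely many smeared correlators of one field. If it holds for all eigenfunctions with eigenvalue in $(0,1)$ on connected closed hyperbolic three-manifolds, then it holds for the Ising field. This is so even when its proof uses special geometric input, such as the trace formula.

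Several questions remain open.
\begin{itemize}
\item \textbf{Odd correlators.} Signs enter our handles, our closing of the manifold, and our stacking. For a field without $\mathbb Z_2$ symmetry, Theorem \ref{thm:main} applies to $\pm\phi$ with a fair global sign, which retains only the even correlators.
\item \textbf{Higher dimensions.} Automorphic networks exist for every $D$. Our proof uses compact right-angled polyhedra and property EMD. The first are available for $D=3$, but we do not know the second for lattices in $O(4,1)$.
\item \textbf{Efficiency.} The proof gives no useful bound on volume. It would be interesting to search numerically for small manifolds that have an eigenvalue near $15/64$ and a four-point function near that of the Ising model.
\end{itemize}

\appendix

\section{Boundary Values and Sources}\label{app:sources}

In the appendices $Q$ and $\lambda=s(2-s)$ are fixed, with $1<s<2$. Constants may depend on them, and unmarked norms of functions are $L^2$ norms. Let $\cG=(L-\lambda)^{-1}$ on $L^2(\bH)$. Its kernel at distance $d$ is $e^{-(s-1)d}/(4\pi\sinh d)$.

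We use upper half-space coordinates $x=(\xi,y)$, and $\Omega_a$ denotes the Euclidean half-ball $\{|x|<a\}$. We choose the coordinates so that $\Omega_6$ lies in the interior of $Z$. Fix a smooth function $\chi$ of $|x|$ that equals $1$ on $\Omega_3$ and vanishes outside $\Omega_4$. For a function $g$ put $\hat g=y^{-s}g$. For a boundary point with $|\xi|<1$ put
\[
e_\xi=[L,\chi]\,\frac{y^s}{|x-\xi|^{2s}}\ \in L^2(\Omega_4\setminus\Omega_3).
\]

\begin{lemma}\label{lem:boundary}
Let $g\in L^2(\Omega_b)$ solve $Lg=\lambda g$. Then $\hat g$ extends real-analytically across $y=0$, and for $a<b$,
\[
\|\hat g\|_{C^1(\Omega_a)}\le C_{a,b}\|g\|_{L^2(\Omega_b\setminus\Omega_a)}.
\]
If $\hat g$ vanishes on an open subset of the boundary, then $g=0$. If $b=5$, then $(g,e_\xi)=-2\pi\hat g(\xi)$.
\end{lemma}

\begin{proof}
Take a radial cutoff $\chi'$ that equals $1$ near $\overline{\Omega_a}$ and vanishes near $|x|=b$. Its hyperbolic derivatives are bounded. By Caccioppoli's inequality $\|[L,\chi']g\|\le C\|g\|_{L^2(\Omega_b\setminus\Omega_a)}$, and $\chi'g=\cG[L,\chi']g$. The kernel of $\cG$ is
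\[
\frac{w^s}{2\pi}\,\mathcal A(w^2),\qquad w=\frac{1}{2\cosh d}=\frac{yy'}{|\xi-\xi'|^2+y^2+y'^2},
\]
where $\mathcal A(w^2)$ is analytic for $|w|<1/2$ and $\mathcal A(0)=1$. The function $y'^s$ is square integrable on $\Omega_b$. This gives the extension and the estimate. Taking $\chi'=\chi$ and $y=0$, and using the antisymmetry of $[L,\chi]$, gives the last identity.

The extension is even in $y$ and satisfies $\partial_y^2\hat g+(2s-1)y^{-1}\partial_y\hat g+\nabla_\xi^2\hat g=0$. This equation determines all Taylor coefficients in $y$ from the boundary value, which proves the uniqueness claim.
\end{proof}

Given marked boundary points $\xi_1,\dots,\xi_m$, we write
\[
z(g)=(\hat g(\xi_1),\dots,\hat g(\xi_m)),\qquad Ec=\sum_ac_ae_{\xi_a}.
\]
An equivariant function is specified by its components on $T$. We call it a \emph{source} if these components lie in $L^2(T)$ and vanish on $\Omega_2$. For positive weights $A_p$ we put $\|U\|_A=\max_p\|U_p\|_{L^2(T)}/A_p$. The next lemma says that any source can be nearly cancelled using the marked points alone, whatever the spectrum of the cover.

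\begin{lemma}\label{lem:control}
There are a finite symmetric set $\cF\subset\Lambda$, finitely many marked points, and a constant $C_1$ with the following property. Take any finite $\Lambda$-set, and weights satisfying $A_{\gamma p}\le2|\cF|A_p$ for $\gamma\in\cF$. Then every source $r$ can be written on $\bH$ as
\[
r=(L-\lambda)V+Ec+r'.
\]
Here $V$ is equivariant, $Ec$ is the source with components $Ec_p$, and $r'$ is a source, with
\[
\|V\|_A\le C_1\|r\|_A,\qquad|c_p|\le C_1A_p\|r\|_A,\qquad\|r'\|_A\le\tfrac14\|r\|_A.
\]
\end{lemma}

\begin{proof}
We first work with scalar functions. Put $\mathcal Y=L^2(T\setminus\Omega_2)$, and let $\cN\subset L^2(T)$ be the space of solutions of $Lg=\lambda g$ in the interior of $T$. Let $H_0^2(T)$ be the closure, in the graph norm of $L$, of the smooth functions with compact support in that interior. On $H_0^2(T)$ the operator $L-\lambda$ is bounded below, so its range is exactly $\cN^\perp$.

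By Lemma \ref{lem:boundary}, restriction from $\cN$ to $\mathcal Y$ is bounded below. Its image is thus closed, and the orthogonal complement of this image in $\mathcal Y$ is $\cN^\perp\cap\mathcal Y$. By the same lemma, an element of $\cN$ orthogonal to every $e_\xi$ is zero. Therefore
\begin{equation}\label{eq:density}
\big((L-\lambda)H_0^2(T)\cap\mathcal Y\big)+\operatorname{span}\{e_\xi\}\quad\text{is dense in }\mathcal Y.
\end{equation}

In the ball model, choose a smooth function $\tilde\chi$ on the closed ball that equals $1$ near $\overline T$. We can arrange that its support meets only the translates $\gamma T$ with $\gamma$ in a finite symmetric set $\cF$, and misses $\gamma\Omega_2$ for $\gamma\ne1$. For $r\in\mathcal Y$, extended by zero,
\[
r=(L-\lambda)\tilde\chi\cG r-[L,\tilde\chi]\cG r.
\]
The support of $\nabla\tilde\chi$ is at positive Euclidean distance from $T$. The kernel of the last operator is therefore $O(e^{-s\,d(o,x)}e^{-s\,d(o,x')})$, which is square integrable because $s>1$. Restricting its output to $\gamma T$ and translating back gives a compact operator on $\mathcal Y$, for each $\gamma\in\cF$.

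Cover the images of the unit ball under these operators by finitely many balls of radius $1/(8|\cF|^2)$, with centers in the space \eqref{eq:density}. The centers involve finitely many points $\xi$, which we mark. By scaling, every $r\in\mathcal Y$ has a decomposition
\[
r=(L-\lambda)V+\sum_{\gamma\in\cF}(Ec_\gamma+r'_\gamma)\circ\gamma^{-1},
\]
with $V$ supported in $\cF T$, with $\|V\|,|c_\gamma|\le C\|r\|$, and with $r'_\gamma\in\mathcal Y$ of norm at most $\|r\|/(8|\cF|^2)$.

For an equivariant source, decompose each component on $T$ in this way and sum over translates. The $p$-th component of the result, on $T$, receives one contribution from each component $\gamma p$ with $\gamma\in\cF$. Since $\sum_{\gamma\in\cF}A_{\gamma p}\le2|\cF|^2A_p$, the bounds follow.
\end{proof}

\section{Handles}\label{app:handles}

Take finitely many copies of $T$, with $m$ distinct marked points $\xi_a$ in all, each in the open boundary disk of some copy of $\Omega_1$. In this appendix $U$ denotes a tuple of $L^2$ solutions of $LU=\lambda U$, one on each copy of $\Omega_2$. The norm of a tuple is the largest of the norms of its entries. The maps $z$ and $E$ refer to all $m$ points.

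An element $\gamma\in W$ that does not fix $\infty$ has Euclidean dilation factor $\ell^2/|x-\zeta|^2$, where $\zeta=\gamma^{-1}\infty$ and $\ell>0$. It maps the outside of the half-ball of radius $\ell$ about $\zeta$ onto the half-ball of the same radius about $\gamma\infty$. A \emph{handle} is such an element, with each of its two half-balls placed in one of the copies. To attach the handle, we delete both half-balls and glue their boundary planes by $\gamma$.

We label the two ends of a handle by $i$ and $\bar\imath$. The end $i$ has half-ball $H_i$, center $\zeta_i$, radius $\ell_i$ and \emph{strength} $\kappa_i=\ell_i^{2s}$. The map $\gamma_i=\gamma_{\bar\imath}^{-1}$ sends the outside of $H_i$ onto $H_{\bar\imath}$, and
\begin{equation}\label{eq:image}
\widehat{U\circ\gamma_i}(x)=\frac{\kappa_i}{|x-\zeta_i|^{2s}}\,\hat U(\gamma_ix).
\end{equation}
Given signs $\varepsilon_i=\varepsilon_{\bar\imath}$, the \emph{gluing condition} on a function $g$ is $g\circ\gamma_i=\varepsilon_ig$ near $\partial H_i$. We solve it by the classical method of images:
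\begin{equation}\label{eq:series}
\cS U=\sum_{k\ge1}\ \sum_{i_1,\dots,i_k}\varepsilon_{i_1}\cdots\varepsilon_{i_k}\,U\circ\gamma_{i_k}\circ\dots\circ\gamma_{i_1}.
\end{equation}
The sum is over words in which $H_{i_{a+1}}$ lies in the same copy as $H_{\bar\imath_a}$ and differs from it. Each term is a function on the copy containing $H_{i_1}$.

\begin{lemma}\label{lem:handles}
For every $\tau>0$ and all sufficiently small $\eta>0$ there is a family of handles, divided into finite levels $j=0,1,2,\dots$, with the following properties.
\begin{enumerate}
\item[(a)] The hyperbolic $1/\tau$-neighborhoods of the half-balls are disjoint and lie in the copies of $\Omega_1$. Level $0$ joins every pair of copies that carry marked points.
\item[(b)] For any subfamily and any signs, \eqref{eq:series} converges and $U+\cS U$ satisfies the gluing condition. Outside the half-balls, $\|\cS U\|\le\tau\|U\|$.
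\item[(c)] Let $\cS_j$ be the series for the levels below $j$, and put $\Sigma_j=[L,\chi]\cS_j$, so that $\Sigma_0=0$. For any signs below level $j$, and any real symmetric $m\times m$ matrix $J$ with $\|J\|\le\eta2^{-j}$, the signs at level $j$ can be chosen so that
\[
\|\Sigma_{j+1}-\Sigma_j-EJz\|\le\tau\eta2^{-j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Existence of handles.}
For any $\xi,\xi'$ and $\ell$, there is an element of $W$ whose two centers are within $C\ell$ of $\xi$ and $\xi'$, and whose radius is comparable to $\ell$. To see this, let $\mathsf A,\mathsf A'$ be similarities taking $(0,1)$ to $(\xi,\ell)$ and $(\xi',\ell)$. By cocompactness, $\mathsf A=wg$ and $\mathsf A'=w'g'$, with $w,w'\in W$ and with $g,g'$ in a fixed compact set.

Since $W$ fixes no boundary point, compactness lets us choose $\gamma_0$, from a fixed finite subset of $W$, such that $g'^{-1}\gamma_0g$ lies in a fixed compact set of isometries not fixing $\infty$. Then $w'\gamma_0w^{-1}=\mathsf A'(g'^{-1}\gamma_0g)\mathsf A^{-1}$ is the required element.

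\medskip\noindent\textbf{Placement.}
Fix a large integer $k_0$ and a small $\beta>0$. At level $j$, for each pair $a\le a'$, take $k_0$ handles with one end near $\xi_a$, the other near $\xi_{a'}$, and
\[
\eta2^{-j}/k_0\le\kappa_i\le C\eta2^{-j}/k_0.
\]
List the ends near $\xi_a$ in order of level, and place the $\nu$-th within $C\ell_i$ of $\xi_a+(\beta/\nu,0)$. For small $\eta$, both centers of a handle at level $j$ are then at distance at least $d_i=c(1+j)^{-2}$ from all other centers in their copies. Here $c>0$ does not depend on $\eta$. As $\eta\to0$,
\[
\sup_i\ell_i/d_i\to0,\qquad b:=\sum_i\kappa_i(2/d_i)^{2s}\to0,\qquad\sum_i\kappa_i^{1/2}\to0.
\]
The first limit gives (a).

\medskip\noindent\textbf{The series.}
By \eqref{eq:image}, on $|x-\zeta_{i_1}|\ge\ell_{i_1}/2$ a term of \eqref{eq:series} is bounded by $y^s|x-\zeta_{i_1}|^{-2s}\sup_{\Omega_1}|\hat U|$ times its \emph{weight}
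\[
\prod_{a=1}^k\kappa_{i_a}\ \prod_{a=2}^k\Big(\frac2{|\zeta_{\bar\imath_{a-1}}-\zeta_{i_a}|}\Big)^{2s}.
\]
Single out one position in the word. Bound each distance from below by $d_i$, where $i$ is the adjacent letter farther from that position. This shows that the words beginning with $i$ have total weight at most $\kappa_i/(1-b)$. It also shows that the words of length at least two containing $i$ have total weight at most
\begin{equation}\label{eq:long}
\kappa_i\big((1-b)^{-2}-1\big).
\end{equation}
So the series converges locally uniformly. Outside $H_i$, the function $\kappa_iy^s|x-\zeta_i|^{-2s}$ has norm $C\kappa_i^{1/2}$. With Lemma \ref{lem:boundary} this gives the bound in (b).

Let $g_i$ be the sum of $U$ and of the terms that begin with an end other than $i$ in the same copy. Near $\partial H_i$ we have $U+\cS U=g_i+\varepsilon_i\,g_{\bar\imath}\circ\gamma_i$. Comparing with the same formula for $\bar\imath$ gives the gluing condition.

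\medskip\noindent\textbf{The signs.}
The difference $\Sigma_{j+1}-\Sigma_j$ comes from words that contain an end at level $j$. Each term solves the eigenvalue equation, so Caccioppoli's inequality bounds its image under $[L,\chi]$ by $C\|U\|$ times its weight. By \eqref{eq:long}, words of length at least two contribute $O(b\,\eta2^{-j})$ in operator norm. By \eqref{eq:image} and Lemma \ref{lem:boundary}, the two one-letter words of a handle between $\xi_a$ and $\xi_{a'}$ contribute
\[
\varepsilon_i\kappa_i\Big(e_{\xi_a}\hat U(\xi_{a'})+e_{\xi_{a'}}\hat U(\xi_a)+O(\beta)\|U\|\Big).
\]
Flip the signs of the $k_0$ handles of this pair one at a time. The sum of $\varepsilon_i\kappa_i$ over them crosses the interval $[-\eta2^{-j},\eta2^{-j}]$ in steps of size $O(\eta2^{-j}/k_0)$. We can thus match $J_{aa'}$, or $J_{aa}/2$ when $a=a'$, to that accuracy.

The total error is at most $C(k_0^{-1}+\beta+b)\eta2^{-j}$, where $C$ is independent of $k_0,\beta,\eta$ and $j$. Choosing first $k_0$ and $\beta$, and then $\eta$, proves (c).
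\end{proof}

The handles themselves do not depend on the signs or on $J$. This is what allows all $n$ components to live on the same orbifold.

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

We begin with the disjoint union of $\Lambda\backslash\bH$ and the cover that carries the resonator $\psi$. It consists of finitely many copies of $T$, and we call the first one the main copy. We give it a flat bundle of rank $n$, defined by the permutation action over $\Lambda\backslash\bH$ and trivial over the resonator. A section has $n$ \emph{blocks}. The $p$-th block is the tuple of its $p$-th components on all the copies of $T$.

Sections are equivariant functions for a finite $\Lambda$-set, so Lemma \ref{lem:control} applies to them. We use its marked points in every copy and give all entries of the $p$-th block the same weight $A_p$. By Lemma \ref{lem:boundary}, after adding a marked point and rescaling $\psi$, we may assume $|z(\psi)|=2$. Enlarge $C_1\ge1$ so that Lemma \ref{lem:control} holds for whole blocks and $\|z\|,\|E\|\le C_1$. None of these choices depends on $n$.

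\subsection*{Tuning the signs}

Let $r=(L-\lambda)U$. Subtracting $\chi\cG(1_{\Omega_2}r_p)$ from $U_p$ on $T$ turns $r$ into a source and changes $U$ and $r$ by $O(\epsilon')$. So we may assume that $r$ is a source.

Let $\alpha_0>0$ be small, and put $C_2=\alpha_0^{-1}+\|\psi\|+1$. Choose $\tau\le1/(8C_1C_2)$ so small that
\[
\lambda_*:=1-(\pi\tau/2)^2>\lambda.
\]
Then choose $\eta\le1/(32C_1^3)$ small enough for Lemma \ref{lem:handles}, and take the handles that it provides. Let $d$ be the graph distance on $\{1,\dots,n\}$ defined by $\cF$, and set
\[
A_p=\max_{p'}\,(2|\cF|)^{-d(p,p')}\Big(\alpha_0+\alpha_0\|U_{p'}\|_{L^2(T)}+\frac{C_1}\eta\|r_{p'}\|_{L^2(T)}\Big).
\]
These weights are admissible in Lemma \ref{lem:control}. At most $|\cF|^k$ points lie at distance $k$ from a given one, so
\begin{equation}\label{eq:weights}
\Big(\frac1n\sum_pA_p^q\Big)^{1/q}\le2\big(\alpha_0(1+C_0)+C_1\epsilon'/\eta\big).
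\end{equation}

Let $U^0$ be the section whose $p$-th block is $(U_p,A_p\psi)$. We construct sections $U^j$ and, separately for each block, signs below level $j$. Writing $\Sigma_j$ for the resulting block-diagonal operator, we require that
\begin{equation}\label{eq:induction}
r^j:=(L-\lambda+\Sigma_j)U^j\ \text{ is a source},\qquad\|r^j\|_A\le\frac{\eta2^{-j}}{C_1},\qquad\|U^j-U^0\|_A\le2\eta(1-2^{-j}).
\end{equation}
In particular each $U^j$ solves the eigenvalue equation on the copies of $\Omega_2$. These conditions hold for $j=0$.

Given $U^j$, write $r^j=(L-\lambda)V+Ec+r'$ by Lemma \ref{lem:control}, and put $U^{j+1}=U^j-V$. Then $\|V\|_A\le\eta2^{-j}$, $|c_p|\le\eta2^{-j}A_p$ and $\|U^{j+1}\|_A\le C_2$. The resonator guarantees that
\[
|z(U_p^{j+1})|\ge2A_p-2\eta C_1A_p\ge A_p.
\]
So there is a symmetric matrix $J_p$, a multiple of an orthogonal involution, with $J_pz(U_p^{j+1})=-c_p$ and $\|J_p\|\le\eta2^{-j}$. Choose the signs of block $p$ at level $j$ by Lemma \ref{lem:handles}(c) with this matrix. Then
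\[
r^{j+1}=r'-\Sigma_jV+(\Sigma_{j+1}-\Sigma_j-EJz)U^{j+1}.
\]
Summing the earlier increments gives $\|\Sigma_j\|\le4\eta C_1^2$. Hence
\[
\|r^{j+1}\|_A\le\eta2^{-j}\Big(\frac1{4C_1}+4\eta C_1^2+\tau C_2\Big)\le\frac{\eta2^{-j-1}}{C_1},
\]
which completes the induction.

The sections converge to a limit $U^\infty$ with $(L-\lambda+[L,\chi]\cS)U^\infty=0$. Attach all the handles, gluing the $p$-th component with the signs of block $p$. This gives a connected orbifold $N_\infty$ with a flat bundle whose holonomies are signed permutations. It is complete, because the glued planes are uniformly separated. By Lemma \ref{lem:handles}(b),
\[
v_\infty=U^\infty+\chi\,\cS U^\infty
\]
is an $L^2$ section on $N_\infty$ with $Lv_\infty=\lambda v_\infty$.

Extend $U_p$ by zero over the resonator. Outside the deleted half-balls, the $p$-th block of $v_\infty$ differs from it by at most $CA_p$ in $L^2$, where $C$ is independent of $\alpha_0$ and $n$. In view of \eqref{eq:weights}, we can choose $\alpha_0$, and afterwards $\epsilon'$, so that
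\begin{equation}\label{eq:mass}
[v_\infty-U]_{q,Q}\le\frac\epsilon2,\qquad\Big(\frac1n\sum_p\|v_{\infty,p}\|^q_{L^2(N_\infty\setminus Q)}\Big)^{1/q}\le[U]_{q,Z}+\frac\epsilon2.
\end{equation}
Here $Q$ is the polyhedron in the main copy. All constants have now been chosen independently of $n$. The remaining steps may depend on $n$.

\subsection*{Stability of the spectrum}

Let $\cK$ be the union of the copies of $Q$. Every $H^1$ section on $N_\infty$ satisfies
\begin{equation}\label{eq:tight}
\int|\nabla g|^2\ge\lambda_*\int|g|^2-\int_\cK|g|^2.
\end{equation}
To prove this, let $d$ be the distance to the glued planes and put $\varphi=\frac\pi2\min(1,\tau d)$. The section $g\cos\varphi$ is supported in disjoint slabs that embed in $\bH$, where $L\ge1$. The section $g\sin\varphi$ extends by zero to the original copies of $T$, where \eqref{eq:hardy} applies. Their energies add up to $\int|\nabla g|^2+\int|\nabla\varphi|^2|g|^2$, which gives \eqref{eq:tight}. The same proof applies to any family of handles with the same separation, and under Dirichlet conditions on a subdomain.

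\begin{lemma}\label{lem:stable}
Let $N$ be a complete orbifold with a flat orthogonal bundle, and let $\lambda_0<\lambda_*$ be an eigenvalue of multiplicity $m_0$. Let $N_k$ be orbifolds with such bundles, either complete or with Dirichlet boundary. Suppose that \eqref{eq:tight} holds on $N$ and on all the $N_k$. Suppose also that, for each $a$, the $a$-neighborhoods of $\cK$ in $N_k$ and $N$ agree for large $k$, together with their bundles.

Then, for large $k$, the orbifold $N_k$ has exactly $m_0$ eigenvalues in a fixed small interval about $\lambda_0$. They tend to $\lambda_0$, and their spectral subspace converges in $L^2$ to the eigenspace of $\lambda_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:tight} the spectra below $\lambda_*$ are discrete. Let $g$ be a normalized eigensection with eigenvalue $\lambda'<\lambda_*$. Let $\beta$ vanish on $\cK$, equal $1$ at distance at least $a$ from it, and satisfy $|\nabla\beta|\le1/a$. The identity
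\[
\int|\nabla(\beta g)|^2=\lambda'\int\beta^2|g|^2+\int|\nabla\beta|^2|g|^2
\]
and \eqref{eq:tight} give $(\lambda_*-\lambda')\int\beta^2|g|^2\le a^{-2}$. So the mass far from $\cK$ is uniformly small.

By Rellich's theorem, orthonormal eigensections on $N_k$ with eigenvalues in the interval subconverge to orthonormal eigensections on $N$. There are thus at most $m_0$ of them. Cutting off the eigensections of $N$ far from $\cK$ gives approximate eigensections on $N_k$ with errors tending to zero, so there are at least $m_0$.
\end{proof}

\subsection*{Making the eigenvalue simple}

If $\lambda$ is degenerate, closing the manifold could select a different vector from its eigenspace $\cE$. We therefore split $v_\infty$ off first. (If $v_\infty=0$, we skip this step and take $v=0$ below.)

In the main copy of $Z$, choose a second half-ball disjoint from $\Omega_6$, and use the constructions of Appendices \ref{app:sources} and \ref{app:handles} there in rescaled coordinates. We mark the corresponding objects with primes. If the first component $g_1$ of some $g\in\cE$ has zero boundary values there, then it vanishes on the half-ball by Lemma \ref{lem:boundary}. Analyticity and the transitivity of the action then give $g=0$. Since $\cE$ is finite dimensional, we can choose finitely many new marked points so that $g\mapsto z'(g_1)$ is injective on $\cE$.

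Let $J$ be the orthogonal projection onto the complement of $z'(v_{\infty,1})$. By Lemma \ref{lem:boundary}, the symmetric form
\[
\mathcal Q(k,g)=\big(k_1,E'Jz'(g_1)\big)=-2\pi\,z'(k_1)\cdot Jz'(g_1),\qquad k,g\in\cE,
\]
has kernel exactly $\bR v_\infty$.

Attach level $0$ of a new family of handles, with parameters $\tau'\to0$ and $\eta'\to0$. Choose its signs using the matrix $\eta'J$ for the first component and the zero matrix for the others. For $g\in\cE$, the section $\tilde g=g+\chi'\cS'g$ on the new orbifold satisfies $\|\tilde g-g\|\to0$ and
\[
(L-\lambda)\tilde g=\eta'\big(E'Jz'(g_1),0,\dots,0\big)+o(\eta').
\]
The new handles leave every compact set, so Lemma \ref{lem:stable} applies. Let $\Pi$ be the spectral projection for the $\dim\cE$ eigenvalues near $\lambda$. Then $g\mapsto\Pi\tilde g$ is asymptotically an isometry onto the range of $\Pi$, and
\[
\big(\Pi\tilde k,(L-\lambda)\Pi\tilde g\big)=\big(\Pi\tilde k,(L-\lambda)\tilde g\big)=\eta'\big(\mathcal Q(k,g)+o(1)\big).
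\]
So the matrix of $(L-\lambda)/\eta'$ on that range converges to the matrix of $\mathcal Q$, for which $0$ is a simple eigenvalue with eigenvector $v_\infty$. The new orbifold therefore has a simple eigenvalue arbitrarily close to $\lambda$, with an eigensection arbitrarily close to $v_\infty$.

\subsection*{Closing the manifold}

Keep the new handles, but only finitely many levels of the first family. If we keep enough levels, Lemma \ref{lem:stable} shows that the simple eigenvalue and its eigensection change as little as we wish.

All gluings were made by elements of $W$, so the resulting complete connected orbifold covers $W\backslash\bH$. Write it as $\Lambda'\backslash\bH$ with $\Lambda'\subset W$, in such a way that the main polyhedron lifts to $Q$. The faces of $Q$ other than $\partial_0Q$ are still mirrors, so $\Lambda\subset\Lambda'$, and the holonomy $\rho$ extends the given permutation representation. The orbifold is compactified by its conformal boundary, since it consists of finitely many copies of $T$ and finitely many handles. Thus $\Lambda'$ is convex cocompact.

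Let $Y_k$ be the tiled hull, for the tiling by $W$, of the $k$-neighborhood of the convex hull of the limit set of $\Lambda'$. The quotients $\Lambda'\backslash Y_k$ are compact and exhaust $\Lambda'\backslash\bH$. By Lemma \ref{lem:stable}, for large $k$ there is a Dirichlet eigensection $v$ on $\Lambda'\backslash Y_k$ as close as we wish to the one already found. We can therefore arrange that its eigenvalue is within $\epsilon$ of $\lambda$, and that it satisfies \eqref{eq:mass} with $\epsilon$ in place of $\epsilon/2$.

Let $W_k$ be generated by the reflections in the faces of $Y_k$. It has fundamental domain $Y_k$ and is normalized by $\Lambda'$. Hence $\Gamma=W_k\rtimes\Lambda'$ has finite index in $W$. Extend $\rho$ to $\Gamma$ by sending these reflections to $-1$. Odd reflection extends $v$ to a $\rho$-equivariant eigenfunction on all of $\bH$.

The tiles $w_aQ$ with $a\ge2$ make up the complement of $Q$ in $\Lambda'\backslash Y_k$. The components of $v$ are permuted only across the faces of the main copy of $T$, which meet the interior of no tile. So we may label the components on each tile by their blocks, and then
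\[
\sum_{a\ge2}[v]^{q'}_{q',w_aQ}\le\frac1n\sum_p\|v_p\|^{q'}_{L^2((\Lambda'\backslash Y_k)\setminus Q)}\qquad(q'=2,q).
\]
Together with \eqref{eq:mass} and Jensen's inequality, this gives \eqref{eq:exactbounds}. \qed

\section{Notation and Order of Choices}

The groups satisfy $\Lambda\subset\Lambda'\subset\Gamma\subset W\subset W_0\subset G$. The groups $\Gamma$, $W$ and $W_0$ are cocompact, while $\Lambda$ and $\Lambda'$ have infinite covolume. The successive bulk functions are as follows.
\begin{center}
\begin{tabular}{c|l}
$F$, $F^t$ & the target field and its shift, with $G$-invariant laws\\
$u$ & an exact random eigenfunction with $\Lambda$-invariant law\\
$U$ & an approximate eigenfunction on a finite cover of $\Lambda\backslash\bH$\\
$v$ & an exact eigenfunction for $\Gamma$, concentrated on one tile\\
$f$ & the stacked eigenfunction on the closed manifold $M$
\end{tabular}
\end{center}
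The choices are made in this order: $q$; the radius $R$; the shift $t$ and the resonator; the constants $\alpha_0,\tau,\eta,\epsilon'$; the finite set and $U$; the signs; the splitting handles; and the two truncations.

\end{document}
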